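# A Sharp Convergence Theorem for Unrolled Multilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel optimization problem can be approximated by replacing each lower level with $T$ steepest descent steps. Sato, Tanaka and Takeda showed that this approximation is asymptotically exact, assuming that lower-level solutions are unique and that the nested iterates converge to them uniformly. In this paper, we derive this convergence from a local Polyak–Łojasiewicz (PL) condition on the exact problem, for smooth objectives and any number $n$ of levels. Neither convexity nor uniqueness is needed. The $k$th derivative of the approximated objective has error $O(T^{n-2+m+k}\rho^T)$, where $\rho<1$ is the local rate of steepest descent and $m$ counts the intermediate levels with non-isolated solutions. This rate is attained for all $n$, $m$ and $k$. We also prove a converse. Every analytic loss that violates the PL condition at a minimizer is the last level of an otherwise well-conditioned problem whose optimal value the approximation fails to recover.

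## 1 Introduction

**Multilevel optimization.** Suppose that $n$ players act in turn, each anticipating the reactions of all later players. The first player then faces the problem

$$
\begin{aligned}
\min_{x_1\in S_1}\ & f_1(x_1,x_2^*,\dots,x_n^*)\quad\text{s.t.}\\
& x_2^*\in\operatorname*{argmin}_{x_2\in\mathbb R^{d_2}} f_2(x_1,x_2,x_3^*,\dots,x_n^*)\quad\text{s.t.}\\
&\qquad\ddots\\
&\qquad x_n^*\in\operatorname*{argmin}_{x_n\in\mathbb R^{d_n}} f_n(x_1,\dots,x_n),
\end{aligned}\tag{1}
$$

where $S_1\subset\mathbb R^{d_1}$. *Unrolling* replaces every argmin by finitely many steepest descent steps, which gives a differentiable single-level problem. We study when this problem approaches (1), and how fast.

**Existing study on bilevel optimization.** For $n=2$, Franceschi et al. [6] proved convergence of optimal values and solutions when the lower-level iterates converge uniformly. If the lower-level update is a contraction with factor $\rho$, the gradient error is $O(T\rho^T)$ [1, 8]. Lags of order $T$ and $T^2$ in first and second derivatives were already described in [9]. Bolte et al. [4] treat nonconvex lower levels with nondegenerate critical points. For non-isolated minimizers, the closest work is that of Arbel and Mairal [2]. They prove that first derivatives of the gradient flow converge under a parametric Morse–Bott condition, and they assume the discrete-time analogue.

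**Existing study on multilevel optimization.** Sato, Tanaka and Takeda [15] extended unrolling to $n$ levels. Their main theorem gives no rate, and it takes uniform convergence of the nested iterates as a hypothesis. For $n\ge3$, the usual theory of steepest descent does not supply this hypothesis. An intermediate level descends on an approximated objective, and its steps involve derivatives of all the iterations below it.

Rates are known for other methods. Giovannelli et al. [7] analyze implicit differentiation for three levels with strongly convex lower problems, and Gu and Chen [10] consider $n$ levels with invertible Hessians. Wang and Ma [17] treat chains of strongly monotone responses, in which a lower level does not anticipate later ones. Shafiei et al. [16] treat nested convex solution sets in one variable. These works do not establish the hypothesis of [15].

**Contribution of this paper.** We consider the scheme of [15] with smooth objectives and constant-step steepest descent.

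- We replace uniqueness and the convergence hypothesis by conditions on the exact problem, and prove an error bound for derivatives of every order (Theorem 4).
- We show that both the exponential and the polynomial factor in this bound are attained (Theorem 5).
- We show that every analytic last-level loss violating the PL condition makes the scheme fail on some problem (Theorem 8). If its minimizer is unique, three levels suffice and analyticity is not needed. This yields a necessary and sufficient condition on the loss (Corollary 9).

As consequences, unrolling can approximate the optimistic value of (1), and the algorithm of [15] finds approximate stationary points of the original problem.

## 2 Related existing methods

### 2.1 Nested steepest descent

Throughout, *smooth* means $C^\infty$. Let $E_i=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_i}$, and let $R_n$ be the identity on $E_n$. For $i=n,\dots,2$ and $u\in E_{i-1}$, set

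$$
F_i=f_i\circ R_i,\qquad x_i^*(u)\in\operatorname*{argmin}_x F_i(u,x),\qquad R_{i-1}(u)=R_i(u,x_i^*(u)).
$$

Thus $R_i$ appends the responses of the later levels to the first $i$ decisions. We call a choice of the maps $x_i^*$ a *response rule*. Problem (1) is $\min_{S_1}F_1$, where $F_1=f_1\circ R_1$.

Fix initial points $x_i^{(0)}$, step sizes $\alpha_i>0$ and iteration numbers $T_i\ge1$. Starting from $\tilde R_n=R_n$ and $\tilde x_i^{(0)}=x_i^{(0)}$, define

$$
\begin{gathered}
\tilde F_i=f_i\circ\tilde R_i,\qquad
\tilde x_i^{(t+1)}(u)=\tilde x_i^{(t)}(u)-\alpha_i\nabla_{x_i}\tilde F_i(u,\tilde x_i^{(t)}(u)),\\
\tilde R_{i-1}(u)=\tilde R_i(u,\tilde x_i^{(T_i)}(u)).
\end{gathered}\tag{2}
$$

The approximated problem is $\min_{S_1}\tilde F_1$, where $\tilde F_1=f_1\circ\tilde R_1$.

Theorem 4 of [15] assumes that $S_1$ is compact, the $f_i$ are continuous, $f_1$ is uniformly Lipschitz in the lower variables, and the responses are unique and bounded. It also assumes that $\tilde R_1\to R_1$ uniformly on $S_1$ as $T_2=\dots=T_n\to\infty$. It concludes that the optimal values converge and that accumulation points of optimal solutions solve (1).

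### 2.2 Steepest descent near non-isolated minimizers

We use a local, parametric form of Polyak's condition [13].

**Definition 1.** Let $\bar x$ minimize $F(\bar u,\cdot)$, and put $F^*(u)=\inf_xF(u,x)$. We call $(\bar u,\bar x)$ a *PL minimizer* if $F$ is smooth near it and, for some $\mu>0$,

$$
\|\nabla_xF(u,x)\|^2\ge2\mu\,(F(u,x)-F^*(u))\tag{3}
$$

for all $(u,x)$ near $(\bar u,\bar x)$.

For example, if $F=\|r(u,x)\|^2$ with $r$ smooth, every zero of $r$ at which $\partial_xr$ is surjective is a PL minimizer.

Three earlier ideas enter our proofs. Rebjock and Boumal [14] showed that the local PL and Morse–Bott conditions are equivalent, and the first step of Lemma 10 is a parametric version of one implication. Differentiability of the limit map of an iteration goes back to Falconer [5]. The telescoping sum in Lemma 12 is a standard device in the error analysis of ODE solvers [11].

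## 3 Multilevel optimization problems and the error of their approximation

### 3.1 Existence of optima and smoothness of responses

The following assumption does not involve the approximated objectives. We write $x_i^{(t)}(u)$ for the steepest descent iterates on the *exact* function $F_i(u,\cdot)$, with initial point $x_i^{(0)}$ and step size $\alpha_i$.

**Assumption 2.** The set $S_1$ is nonempty and compact, and the $f_i$ are smooth. There are a response rule and open sets $U_i\subset E_i$, with $S_1\subset U_1$, such that the following hold for $i=n,\dots,2$ and $u\in U_{i-1}$.

1. The iterates $x_i^{(t)}(u)$ converge to $x_i^{(\infty)}(u):=x_i^*(u)$, and $(u,x_i^{(t)}(u))\in U_i$ for $0\le t\le\infty$.
2. The point $(u,x_i^*(u))$ is a PL minimizer of $F_i$, and $H_i(u):=\nabla^2_{x_i}F_i(u,x_i^*(u))$ satisfies $\alpha_i\|H_i(u)\|<2$.

The conditions are read from the last level upward. As the proof of Theorem 3 shows, those for levels $i+1,\dots,n$ make $F_i$ smooth on $U_i$, so those for level $i$ are meaningful.

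A simple sufficient condition for 1 and 2 is that each $F_i(u,\cdot)$ has an $L_i$-Lipschitz gradient, (3) holds everywhere, and $\alpha_i<2/L_i$. Steepest descent then converges to a minimizer [13]. We take this limit as the response and put $U_i=E_i$. This includes the strongly convex case.

The points visited by the exact iterations form the sets

$$
V_1=S_1,\qquad V_i=\{(u,x_i^{(t)}(u)):u\in V_{i-1},\ 0\le t\le\infty\}.
$$

Let $\lambda_i(u)$ be the maximum of $|1-\alpha_i\nu|$ over the nonzero eigenvalues $\nu$ of $H_i(u)$, or $0$ if there are none.

**Theorem 3.** *Under Assumption 2, the maps $R_i$ and $F_i$ are smooth on $U_i$, the sets $V_i$ are compact, and each $\lambda_i\colon U_{i-1}\to[0,1)$ is locally Lipschitz. In particular, (1) has an optimal solution.*

The proof is in Supplementary material A.1.

### 3.2 Convergence rate of the approximation

Fix $\rho_i\in(0,1)$ with $\lambda_i\le\rho_i$ on $V_{i-1}$. Equality is allowed. Put $\rho=\max_i\rho_i$.

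We call level $i$ *flat* if $H_i(u)$ is singular for some $u\in V_{i-1}$. By the proof of Lemma 10, this happens exactly when the corresponding minimizer is not isolated. Let $m$ be the number of flat levels among $2,\dots,n-1$. Put $\tau_i=T_i$ if level $i$ is flat, and $\tau_i=1$ otherwise.

We measure errors by

$$
\|v\|_{k,u}=\sum_{j=0}^k\frac{\|D^jv(u)\|}{j!},\qquad
\mathcal E_k=\max_{u\in S_1}\Big(\|\tilde F_1-F_1\|_{k,u}+\|\tilde R_1-R_1\|_{k,u}\Big).
$$

**Theorem 4.** *Under Assumption 2, the following hold for every $k\ge0$.*

*(a) If $T_2=\dots=T_n=T$, then, as $T\to\infty$,*

$$
\mathcal E_k=O\big(T^{\,n-2+m+k}\rho^T\big).
$$

*(b) Fix $\theta_j\in(\rho_j,1)$. There are $c,C>0$ such that, for arbitrary iteration numbers,*

$$
\mathcal E_k\le C\sum_{j=2}^n\tau_2\cdots\tau_{j-1}\,\theta_j^{T_j}
$$

*whenever the sum is at most $c$.*

*(c) The two optimal values differ by at most $\mathcal E_0$, and every minimizer of $\tilde F_1$ on $S_1$ is $2\mathcal E_0$-optimal for (1). As $\mathcal E_0\to0$, these minimizers have accumulation points, all of which solve (1).*

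The proof is in Supplementary material A.2. The main obstacle is that $\tilde F_i$ need not inherit (3), and may even be unbounded below (Section 5.2).

The case $k=0$ proves the uniform convergence assumed in [15]. If responses are unique, then $m=0$, and (b) gives convergence whenever $\min_iT_i\to\infty$. For $n=2$ and $k=1$, part (a) gives the rate $T\rho^T$ of [1, 8] without a contraction assumption.

**Theorem 5.** *Let $n\ge2$, $0\le m\le n-2$ and $\rho\in(0,1)$. There is a problem with scalar variables that satisfies Assumption 2 with these values of $m$ and $\rho$, and for which equal iteration numbers give*

$$
\mathcal E_k=\Theta(T^{\,n-2+m+k}\rho^T)\quad\text{for every }k\ge0,\qquad
\min_{S_1}F_1-\min_{S_1}\tilde F_1=\Theta(T^{\,n-2+m}\rho^T).
$$

The proof is in Supplementary material A.3.

### 3.3 Approximation of the optimistic problem

In Theorem 4, steepest descent breaks ties between minimizers. The optimistic problem is defined without reference to a solver. Put $M_{n+1}=E_n$. Let $M_i$ consist of those $z\in M_{i+1}$ that minimize $f_i$ among the points of $M_{i+1}$ sharing the first $i-1$ blocks of $z$. The optimistic problem minimizes $f_1$ over $M_2$ subject to $x_1\in S_1$.

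Following an idea of Liu et al. [12] for two levels, we let each level choose the initial points of the later ones. In the *lifted problem*, level $i$ has a variable $y_i\in E_n$ whose first $i-1$ blocks vanish, and its objective is $f_i(y_1+\dots+y_n)$. All initial points are zero. The first level chooses $y_1\in S_1\times Y$ for a compact set $Y$.

**Corollary 6.** *Suppose that $S_1\times Y$ contains an optimistic solution, and that the lifted problem satisfies Assumption 2 with each $U_i$ equal to the whole space. Then its approximated optimal values converge to the optimistic value at the rates of Theorem 4.*

*Proof.* By downward induction, the sum $y_1+\dots+y_n$ after levels $i,\dots,n$ respond depends only on $z=y_1+\dots+y_{i-1}$. Denote it by $P_i(z)$, with $P_{n+1}$ the identity. We claim that $P_i$ preserves the first $i-1$ blocks, takes values in $M_i$, and fixes every point of $M_i$.

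Assume this for $i+1$. As $y_i$ varies, $P_{i+1}(z+y_i)$ ranges over exactly the points of $M_{i+1}$ sharing the first $i-1$ blocks of $z$. Level $i$ minimizes $f_i$ over these points, so $P_i(z)\in M_i$. If $z\in M_i$, then $y_i=0$ is a minimizer and steepest descent stays there. This proves the claim.

Hence the minimum of $f_1\circ P_2$ on $S_1\times Y$ is the optimistic value, and Theorem 4 applies. ∎

### 3.4 Global convergence of the projected gradient method

The stationarity guarantee in [15, Corollary 8] concerns $\tilde F_1$, with a step size that depends on the iteration numbers. Theorem 4 gives a guarantee for $F_1$ with a fixed step size.

**Corollary 7.** *Suppose that Assumption 2 holds and $S_1$ is convex. Let $L=1+\max_{S_1}\|\nabla^2F_1\|$ and $0<\epsilon<1/2$. For a suitable $T=O(\log(1/\epsilon))$, the projected gradient method on $\tilde F_1$ with step size $1/L$ reaches, within $O(\epsilon^{-2})$ steps, a point $x$ with*

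$$
L\,\big\|x-\operatorname{proj}_{S_1}\!\big(x-\nabla F_1(x)/L\big)\big\|\le\epsilon .
$$

*Proof.* By Theorem 4(a), we can choose such a $T$ so that on $S_1$ we have $|\tilde F_1-F_1|\le1$, $\|\nabla\tilde F_1-\nabla F_1\|\le\epsilon/2$ and $\|\nabla^2\tilde F_1\|\le L$. A step from $x$ to $x^+$ decreases $\tilde F_1$ by at least $\frac L2\|x-x^+\|^2$ [3, Lemma 10.4]. Thus $L\|x-x^+\|\le\epsilon/2$ within $O(\epsilon^{-2})$ steps. Since the projection is nonexpansive, replacing $\nabla\tilde F_1$ by $\nabla F_1$ adds at most $\epsilon/2$. ∎

For a fixed problem, each gradient costs $O(T^{n-1})$ operations [15, Theorem 6]. The total cost is therefore $O(\epsilon^{-2}\log^{n-1}(1/\epsilon))$.

## 4 Necessity of the PL condition

Without the PL condition, steepest descent often still converges at a slower rate. The next theorem shows that the nested approximation can nevertheless fail.

**Theorem 8.** *Let $g\colon\mathbb R^d\to\mathbb R$ be smooth, with a global minimizer $\bar y$ that is not a PL minimizer. Suppose that one of the following holds.*

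*(A) Near $\bar y$, the minimizers of $g$ form a smooth embedded submanifold, possibly a single point.*

*(B) The function $g$ is real analytic near $\bar y$.*

*Then there is a smooth $n$-level problem, with $n=3$ in case (A), with $S_1=[0,1]$, scalar $x_2,\dots,x_{n-1}$ and zero initial points, such that:*

1. *$f_n=g(x_n+\gamma(x_2+\dots+x_{n-1}))$ for a bounded smooth curve $\gamma$;*
2. *for every response rule, $F_1\equiv1$, $F_2=\frac12(x_2-1)^2$, and $F_i=\frac12x_i^2$ for $3\le i<n$;*
3. *$\min_{S_1}\tilde F_1\le0$ for all step sizes and iteration numbers satisfying $|1-\alpha_i|^{T_i}\le\frac12$ for $3\le i<n$.*

The proof is in Supplementary material A.4. The restriction in item 3 is empty for $n=3$. Otherwise, it holds for every $\alpha_i\in(0,2)$ once $T_i$ is large.

Changing the initial points does not prevent such failures. Replace each lower variable $x_i$ by $x_i-v_i$, and let the first level also choose the shifts $v_i$ in a closed ball. The same gap then occurs for all initial points in that ball.

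To state the resulting characterization, fix $g$ and a step size $\alpha$. We call a smooth problem with compact $S_1$ *built on $g$* if:

- $f_n(u,x)=g(x+\gamma(u))$ for a smooth map $\gamma$;
- $\alpha_n=\alpha$, and the last level responds with the limit of steepest descent;
- for $2\le i<n$, the function $F_i$ is smooth on $U_i$ and satisfies the conditions of Assumption 2.

**Corollary 9.** *Let $g$ be real analytic with an $L$-Lipschitz gradient, and let $0<\alpha<2/L$. Suppose that steepest descent on $g$ converges to a global minimizer from every point, as it does when $g$ is convex and attains its minimum. Then the following are equivalent.*

*(a) Every minimizer of $g$ is a PL minimizer.*

*(b) For every problem built on $g$, the approximated optimal values converge to the true one as $T_2=\dots=T_n\to\infty$.*

*Proof.* Under (a), the last level satisfies Assumption 2 with $U_n=E_n$, so Theorem 4 gives (b). If (a) fails, Theorem 8 with $\alpha_2=\dots=\alpha_{n-1}=1$ gives a problem built on $g$ that violates (b). ∎

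## 5 Examples

### 5.1 A strictly convex last level that selects the worst decision

Let $g(y)=\sqrt{1+y^4}$. This function is strictly convex, with $0\le g''\le3$ and $g''(0)=0$. Take $S_1=[0,1]$ and

$$
f_1=x_2+\tfrac12x_1,\qquad f_2=\tfrac12(x_2-1)^2+x_1(x_2+x_3),\qquad f_3=g(x_2+x_3).
$$

The responses $x_3^*=-x_2$ and $x_2^*=1$ are unique, and $F_1=1+x_1/2$. With zero initial points, $\alpha_2=1$ and $\alpha_3=1/3$, steepest descent converges on both exact lower problems.

Put $\psi(x_2)=x_2+\tilde x_3^{(T_3)}$. This is the $T_3$-fold iterate of $y\mapsto y-g'(y)/3$, so $0\le\psi'\le1$ and $\psi'(0)=1$. The second level iterates $x_2\mapsto1-x_1\psi'(x_2)$. Hence $\tilde F_1(x_1)\ge1-x_1/2$, with equality at $x_1=1$. For all $T_2$ and $T_3$, the unique minimizer of $\tilde F_1$ is therefore the maximizer of $F_1$.

### 5.2 Relationship between $(T_2,T_3)$ and the error at a flat level

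Take $f_1=x_2$, $f_2=x_3-x_2$ and $f_3=\frac12(x_3-x_2)^2$, with zero initial points, $\alpha_2=1$ and $\alpha_3=1-\rho$. Then $F_2\equiv0$, and Assumption 2 holds with $x_2^*=0$ and $F_1\equiv0$. On the other hand,

$$
\tilde F_2=-\rho^{T_3}x_2,\qquad \tilde F_1\equiv T_2\,\rho^{T_3}.
$$

Thus the factor $\tau_2=T_2$ in Theorem 4(b) is needed. Additional iterations at a flat level can increase the error without bound.

## 6 Conclusion

**Summary.** We have determined the worst-case convergence rate of nested steepest descent under a local PL condition, at every depth and for derivatives of every order. For an analytic last-level loss that steepest descent can minimize, the same condition is necessary for convergence on all problems built on that loss.

**Limitation and future work.** The conditional theorem of [15] allows arbitrary solvers and continuous objectives. Our results concern constant-step steepest descent and smooth objectives, and their constants depend on the problem and on $n$. Necessity is proved for the last level, in the worst case over the levels above it, so an individual problem may converge without the PL condition. In case (B) of Theorem 8, the depth depends on $g$. We do not know whether a fixed depth always suffices.

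# Supplementary materials

## A Proofs

Fix an order $k$ and a base point $u$. For $0<\eta\le1$ and a smooth vector- or matrix-valued map $v$ defined near $u$, put

$$
|v|_\eta=\sum_{j=0}^k\frac{\eta^j}{j!}\|D^jv(u)\|,
$$

using operator norms. Then $|v|_\eta\le|v|_1=\|v\|_{k,u}\le\eta^{-k}|v|_\eta$. We use three rules, whose constants do not depend on $\eta$.

- **(N1)** $|Av|_\eta\le|A|_\eta|v|_\eta$.
- **(N2)** If $|v-v(u)|_\eta\le M$, then $|\Psi\circ v|_\eta\le C_{k,M}\|\Psi\|_{k,v(u)}$.
- **(N3)** If $v$ and $\hat v$ both satisfy the bound in (N2), then
$$|\Psi\circ v-\Psi\circ\hat v|_\eta\le C_{k,M}\max_w\|D\Psi\|_{k,w}\,|v-\hat v|_\eta,$$
where $w$ ranges over the segment from $v(u)$ to $\hat v(u)$. If $v-\hat v$ has only an $x$-component, $\partial_x\Psi$ may replace $D\Psi$.

Rescaling the argument reduces each rule to $\eta=1$. Then (N1) is the Leibniz rule and (N2) is the chain rule. Rule (N3) follows by applying both to $\int_0^1D\Psi(\hat v+s(v-\hat v))(v-\hat v)\,ds$.

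In A.1–A.3, constants never depend on the iteration numbers.

### A.1 Proof of Theorem 3

We first prove two lemmas about a single level. Let $F(u,x)$ be smooth on an open set $U$. Write $w=(u,x)$ and

$$
G=\nabla_xF,\qquad H=\nabla_x^2F,\qquad \Phi(u,x)=(u,x-\alpha G(u,x)).
$$

Let $\lambda(w)$ be the maximum of $|1-\alpha\nu|$ over the nonzero eigenvalues $\nu$ of $H(w)$, or $0$ if there are none.

**Lemma 10.** *Near a PL minimizer $\bar w$, there is a smooth matrix function $B$ such that $G\circ\Phi=BG$, and $\|B(w)\|=\lambda(w)$ whenever $G(w)=0$.*

*Proof.* Let $\ell$ be the rank of $H(\bar w)$. Use orthogonal coordinates $x=(a,b)$ along its kernel and range. Then $(u,a,\nabla_bF)$ is a smooth coordinate system near $\bar w$, and the set $\{\nabla_bF=0\}$ is a graph $b=\beta(u,a)$.

Put $q(u,a)=F(u,a,\beta(u,a))$. On the graph, $G=(\nabla_aq,0)$. Both $\nabla_aq$ and $\nabla_a^2q$ vanish at the base point. Hence $\|\nabla_a^2q\|\le\mu/2$ on a small ball, and from any point of a smaller ball the step $a\mapsto a-(2/\mu)\nabla_aq$ stays in the first ball. This step decreases $q$ by at least $\|\nabla_aq\|^2/\mu$. Together with (3), this gives

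$$
\frac{\|\nabla_aq\|^2}{\mu}\le q(u,a)-F^*(u)\le\frac{\|\nabla_aq\|^2}{2\mu}.
$$

So $G$ vanishes on the graph near $\bar w$. By (3), the graph consists of minimizers there.

Integrating along the last block of the coordinates $(u,a,\nabla_bF)$ gives $G=W\nabla_bF$ for a smooth matrix function $W$ with $\ell$ columns. Thus $G=QG$ for a smooth square matrix function $Q$ of rank at most $\ell$. Differentiating in $x$ at a zero of $G$ gives $H=QH$. Since $H$ has rank at least $\ell$ near $\bar w$, the matrices $H$ and $Q$ have the same $\ell$-dimensional range at every such zero.

Let $\Pi(w)$ be the spectral projector for the $\ell$ largest eigenvalues of $H(w)$. It is smooth near $\bar w$, because these eigenvalues are separated from the others. The matrix $Q'=\Pi+(I-\Pi)Q$ satisfies $Q'G=G$ everywhere near $\bar w$, and $Q'=\Pi$ at zeros of $G$. Define

$$
B(w)=\Big(I-\alpha\int_0^1H(u,x-s\alpha G(w))\,ds\Big)Q'(w).
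$$

Then $G\circ\Phi=BG$. At a zero of $G$ we have $B=(I-\alpha H)\Pi$, whose norm is $\lambda$. ∎

Call $w\in U$ *regular* if it is a PL minimizer with $\alpha\|H(w)\|<2$. Then $\lambda(w)<1$, and by (3) all nearby zeros of $G$ are regular too. Let $\Omega$ be the set of points $w$ whose $\Phi$-orbit stays in $U$ and converges to a regular point, denoted $\pi(w)$.

**Lemma 11.** *The set $\Omega$ is open, $\pi$ is smooth, and $\lambda\circ\pi$ is locally Lipschitz. Fix $k\ge0$, $\rho_0\in(0,1)$ and a compact set $N\subset\Omega$, and put $\varrho(w)=\max\{\lambda(\pi(w)),\rho_0\}$. There is $C$ such that*

$$
\|\Phi^T-\pi\|_{k,w}\le CT^k\varrho(w)^T\qquad(w\in N,\ T\ge1).\tag{4}
$$

*Proof.* It suffices to work near a point $w_0\in\Omega$. Put $\bar w=\pi(w_0)$ and choose $\theta\in(\varrho(w_0),1)$. By Lemma 10 and (N3), there are $\kappa,C_0>0$ such that, for every $\eta$,

$$
|v-\bar w|_\eta\le\kappa\quad\Longrightarrow\quad |B\circ v|_\eta\le\theta,\qquad|G\circ v|_\eta\le C_0|v-\bar w|_\eta.\tag{5}
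$$

Take $\kappa$ so small that the closed $\kappa$-ball about $\bar w$ lies in $U$, Lemma 10 applies on it, and all zeros of $G$ in it are regular.

Put $\kappa'=\kappa/(1+\alpha C_0/(1-\theta))$, and choose $t_0$ with $\|\Phi^{t_0}(w_0)-\bar w\|<\kappa'$. Then choose a compact neighborhood $N_0$ of $w_0$ and a small $\eta_0$ such that the first $t_0$ iterates of $N_0$ stay in $U$, and $|\Phi^{t_0}-\bar w|_{\eta_0}\le\kappa'$ at every base point in $N_0$.

Write $g_t=G\circ\Phi^t$. While the iterates are in the ball,

$$
\Phi^{t+1}=\Phi^t-\alpha(0,g_t),\qquad g_{t+1}=(B\circ\Phi^t)\,g_t .
$$

Using (5) and (N1), induction on $t\ge t_0$ gives

$$
|g_t|_{\eta_0}\le C_0\kappa'\theta^{t-t_0},\qquad
|\Phi^t-\bar w|_{\eta_0}\le\kappa'+\frac{\alpha C_0\kappa'}{1-\theta}=\kappa .
$$

Hence $\Phi^t$ and its first $k$ derivatives converge uniformly on $N_0$ at rate $O(\theta^t)$. The limit points are zeros of $G$ in the ball, so $N_0\subset\Omega$. Since $w_0$ and $k$ are arbitrary, $\Omega$ is open and $\pi$ is smooth. Also, $\lambda\circ\pi=\|B\circ\pi\|$ is Lipschitz near $w_0$, and $\varrho\le\theta$ on $N_0$.

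To sharpen the rate, we change the weight to $\eta=1/T$. By (5), the derivatives of $B\circ\Phi^t$ of orders $1,\dots,k$ are bounded on $N_0$, uniformly in $t\ge t_0$. Its value at $w$ has norm at most $\varrho(w)+C\theta^t$. Since $\varrho\ge\rho_0$, we obtain

$$
|B\circ\Phi^t|_{1/T}\le\varrho(w)\,(1+C\theta^t+C/T).
$$

The product of the last factors over $t_0\le t<T$ is bounded independently of $T$. By (N1), $|g_T|_{1/T}\le C\varrho(w)^T$, and therefore $\|g_T\|_{k,w}\le CT^k\varrho(w)^T$. Finally,

$$
\|\Phi^T-\pi\|_{k,w}\le\alpha\sum_{t\ge T}\|g_t\|_{k,w}\le CT^k\varrho(w)^T\sum_{s\ge0}(1+s)^k\theta^s .
$$

Enlarging $C$ covers $T\le t_0$. ∎

*Proof of Theorem 3.* The maps $R_n$ and $F_n$ are smooth. Suppose that $R_i$ and $F_i$ are smooth on $U_i$, and apply Lemma 11 to $F_i$. For $u\in U_{i-1}$, Assumption 2 says that $(u,x_i^{(0)})\in\Omega$ and $(u,x_i^*(u))=\pi(u,x_i^{(0)})\in U_i$. Thus $R_{i-1}$ and $F_{i-1}$ are smooth on $U_{i-1}$, and $\lambda_i<1$ is locally Lipschitz there.

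By (4), the map $(u,t)\mapsto(u,x_i^{(t)}(u))$ is continuous on $U_{i-1}\times\{0,1,\dots,\infty\}$. Compactness of $V_i$ follows by induction from that of $V_1$. The continuous function $F_1$ attains its minimum on $S_1$. ∎

### A.2 Proof of Theorem 4

We need a perturbation lemma, for which we keep the single-level notation. Let $K$ be a compact set with $(u,x^{(0)})\in\Omega$ for all $u\in K$. Write $w_t(u)=\Phi^t(u,x^{(0)})$ and $w_\infty(u)=\pi(u,x^{(0)})$. Put $\tau=T$. If $H(w_\infty(u))$ is nonsingular for all $u\in K$, we may instead put $\tau=1$.

**Lemma 12.** *For each $k\ge0$ there are $c,C>0$ with the following property. Let $u\in K$, $T\ge1$, $0<r\le1$ and $0\le\tau\delta\le cr$. Let $\tilde F$ be smooth, with $\|\tilde F-F\|_{k+1,w}\le\delta$ at all $w\in U$ within distance $r$ of the orbit $\{w_t(u)\}$. Then the corresponding iterates $\tilde w_t$ for $\tilde F$ satisfy*

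$$
\|\tilde w_t-w_t\|_{k,u}\le C\tau\delta\qquad(0\le t\le T).
$$

*Proof.* By Lemma 11, the set $\{w_t(u):u\in K,\ 0\le t\le\infty\}$ is a compact subset of $\Omega$, and $\|w_t\|_{k,u}$ is bounded uniformly in $t$ and $u$. Choose $\kappa_0\in(0,1]$ so that the closed $\kappa_0$-neighborhood $N$ of this set lies in $\Omega$. We claim that

$$
\sum_{t<T}\max_{w\in N}\|\partial_x\Phi^t\|_{k,w}\le C_1\tau.\tag{6}
$$

The summands are bounded by (4) at order $k+1$, which settles the case $\tau=T$. In the nonsingular case, shrink $\kappa_0$ so that $H\circ\pi$ is nonsingular near $N$. Since $\pi$ preserves $u$, differentiating $G\circ\pi=0$ in $x$ gives $\partial_x\pi=0$ there. The summands then decay geometrically by (4), which proves (6).

By (N3), there is $\kappa_1\in(0,\kappa_0]$ such that $\|v-w_s\|_{k,u}\le\kappa_1$ implies $\|\Phi\circ v-w_{s+1}\|_{k,u}\le\kappa_0/2$, for all $s$ and $u\in K$.

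We now use induction on $t\le T$, starting from $\tilde w_0=w_0$. Suppose that $\|\tilde w_s-w_s\|_{k,u}\le\kappa_1r$ for all $s<t$. By (N2), the one-step error

$$
e_s=\tilde w_{s+1}-\Phi\circ\tilde w_s=-\alpha\big(0,\nabla_x(\tilde F-F)\circ\tilde w_s\big)
$$

satisfies $\|e_s\|_{k,u}\le C_2\delta$. This is at most $\kappa_0/2$ if $c\le\kappa_0/(2C_2)$. Hence both $\tilde w_{s+1}$ and $\Phi\circ\tilde w_s$ are within $\kappa_0$ of $w_{s+1}$ in $\|\cdot\|_{k,u}$, and the segment between their values lies in $N$.

Apply (N3) and (6) to the telescoping sum

$$
\tilde w_t-w_t=\sum_{s<t}\big(\Phi^{t-1-s}\circ\tilde w_{s+1}-\Phi^{t-1-s}\circ\Phi\circ\tilde w_s\big).
$$

This gives $\|\tilde w_t-w_t\|_{k,u}\le C_3\tau\delta$, with $C_3$ independent of $c$. Requiring also $c\le\kappa_1/C_3$ closes the induction. ∎

*Proof of Theorem 4.* Write $V[r]$ for the closed $r$-neighborhood of $V$. Choose $\bar r\in(0,1]$ such that $V_i[\bar r]\subset U_i$ for all $i$, and $H_i$ is nonsingular on $V_{i-1}[\bar r]$ for every non-flat level $i$. By Lemma 11, the function $\lambda_i$ and the maps $w_t(u)=(u,x_i^{(t)}(u))$, $0\le t\le\infty$, are Lipschitz on $V_{i-1}[\bar r]$ with a constant $\Lambda\ge1$ common to all $i$ and $t$.

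For $r\in(0,\bar r]$, define $r_i=(2\Lambda)^{i-n}r$ and

$$
\varepsilon_n=0,\qquad \varepsilon_{i-1}=T_i^{k+i-2}(\rho_i+r)^{T_i}+\tau_i\varepsilon_i .
$$

Then $\tau_i\varepsilon_i\le\varepsilon_{i-1}\le\varepsilon_1$, and

$$
\varepsilon_1=\sum_{j=2}^n\tau_2\cdots\tau_{j-1}\,T_j^{k+j-2}(\rho_j+r)^{T_j}.\tag{7}
$$

We claim that there are $c,C>0$, independent of $r$, such that $\varepsilon_1\le cr$ implies

$$
\|\tilde R_i-R_i\|_{k+i-1,u}+\|\tilde F_i-F_i\|_{k+i-1,u}\le C\varepsilon_i\qquad(u\in V_i[r_i]).\tag{8}
$$

For $i=n$, the left side vanishes. Assume (8) for some $i\ge2$, let $u\in V_{i-1}[r_{i-1}]$, and put $l=k+i-2$. By the choice of $\Lambda$, the exact orbit $\{w_t(u)\}$ and its limit lie in $V_i[r_i/2]$, and $\lambda_i(u)\le\rho_i+r$.

For small $c$, Lemma 12 applies to $F_i$ and $\tilde F_i$ with $K=V_{i-1}[\bar r]$, order $l$, radius $r_i/2$ and $\delta=C\varepsilon_i$. Combining it with (4) for $\rho_0=\rho_i$ gives

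$$
\|\tilde w_{T_i}-w_\infty\|_{l,u}\le C'\big(\tau_i\varepsilon_i+T_i^l(\rho_i+r)^{T_i}\big)=C'\varepsilon_{i-1}.
$$

After decreasing $c$, this is at most $r_i/2$. The segment from $\tilde w_{T_i}(u)$ to $w_\infty(u)$ therefore lies in $V_i[r_i]$. Now write

$$
\tilde R_{i-1}-R_{i-1}=(\tilde R_i-R_i)\circ\tilde w_{T_i}+\big(R_i\circ\tilde w_{T_i}-R_i\circ w_\infty\big).
$$

In the norm $\|\cdot\|_{l,u}$, the first term is $O(\varepsilon_i)$ by (8) and (N2). The second is $O(\varepsilon_{i-1})$ by (N3). Applying (N3) to $f_{i-1}$ gives the same bound for $\tilde F_{i-1}-F_{i-1}$. This proves (8) for $i-1$. The constants are adjusted only $n-1$ times, so the claim follows.

In particular, $\mathcal E_k\le C\varepsilon_1$ whenever $\varepsilon_1\le cr$.

For (a), take $r=1/T$. Since $(\rho+1/T)^T\le e^{1/\rho}\rho^T$, equation (7) gives $\varepsilon_1\le(n-1)e^{1/\rho}T^{n-2+m+k}\rho^T$. This is at most $c/T$ for large $T$.

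For (b), fix $r\le\bar r$ with $\rho_j+r<\theta_j$ for all $j$. Then $T_j^{k+j-2}(\rho_j+r)^{T_j}=O(\theta_j^{T_j})$, and (7) gives the bound.

Part (c) follows from $|\tilde F_1-F_1|\le\mathcal E_0$ on $S_1$, compactness of $S_1$ and continuity of $F_1$. ∎

### A.3 Proof of Theorem 5

Choose a smooth positive function $\phi$ with $\sup\phi<1$ and $\phi(s)=\rho e^s$ for $s\le s_0$, where $s_0>0$ is small. Choose $a_2,\dots,a_{n-1}\in\{0,1\}$ with exactly $m$ zeros. Put $s_i=x_1+\dots+x_{i-1}$, $S_1=[-1,0]$, and

$$
f_1=-x_2,\qquad f_i=\tfrac12a_ix_i^2-x_{i+1}\quad(1<i<n),\qquad f_n=\tfrac12(1-\phi(s_n))x_n^2 .
$$

All step sizes are $1$. The initial points are $x_n^{(0)}=1$ and $x_i^{(0)}=0$ for $1<i<n$.

Assumption 2 holds with $U_i=E_i$ and all responses zero. Indeed, $F_i=a_ix_i^2/2$ for $1<i<n$, and $F_1\equiv0$. The flat levels are those with $a_i=0$. We have $\lambda_i=0$ for $i<n$, and $\lambda_n=\rho e^{x_1}$ on $V_{n-1}=S_1\times\{0\}$. Theorem 4 gives the upper bounds.

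The approximated response of level $i$ is a function $\psi_i(s_i)$, with $\psi_n=\phi^T$. For $1<i<n$, the value $\psi_i(s)$ is obtained from $x=0$ by $T$ steps of

$$
x\mapsto(1-a_i)x+\psi_{i+1}'(s+x).
$$

Define $A_n=\rho^T$, $A_i=T\tau_iA_{i+1}$ and $\chi_i(\sigma)=\psi_i(\sigma/T)/A_i$. We claim that $\chi_i\to\exp$ as $T\to\infty$, with all derivatives and uniformly on compact sets.

For $i=n$, we have $\chi_n(\sigma)=e^\sigma$ when $\sigma\le Ts_0$. Assume the claim for $i+1$. In the variables $\sigma=Ts$ and $y=Tx$, level $i$ iterates

$$
y_0=0,\qquad y_{t+1}(\sigma)=(1-a_i)y_t(\sigma)+T^2A_{i+1}\,\chi_{i+1}'(\sigma+y_t(\sigma)).
$$

Fix a compact interval $I$ and an order $l$. As long as all earlier iterates have $C^l(I)$ norm at most $1$, rule (N2) gives $\|y_t\|_{C^l(I)}\le CtT^2A_{i+1}$. Since $T^3A_{i+1}\to0$, this bound holds for all $t\le T$ once $T$ is large. Hence the functions $\chi_{i+1}'(\sigma+y_t(\sigma))$, $0\le t<T$, converge to $e^\sigma$ in $C^l(I)$, uniformly in $t$.

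The function $\chi_i=y_T/(T^2\tau_iA_{i+1})$ is the last of these functions if $a_i=1$, and their average if $a_i=0$. This proves the claim.

Since $\tilde F_1=-\psi_2$ and $A_2=T^{n-2+m}\rho^T$, we obtain

$$
D^k\tilde F_1(0)=-(1+o(1))\,T^{n-2+m+k}\rho^T .
$$

This gives the lower bound on $\mathcal E_k$. The bound on the optimal values follows from $\min_{S_1}\tilde F_1\le\tilde F_1(0)$. ∎

### A.4 Proof of Theorem 8

We first find a Taylor coefficient that steepest descent on $g$ never changes. We then use the intermediate levels to differentiate until this coefficient appears in the gradient of the second level.

Normalize $\bar y=0$ and $g(0)=0$, and put $\Phi(y)=y-\alpha_n\nabla g(y)$. In this proof, $O(\cdot)$ refers to $s\to0$, with the step sizes and iteration numbers fixed.

**Lemma 13.** *There are an integer $p\ge1$, a bounded smooth curve $\gamma$, and a smooth function $h$ vanishing on $\operatorname{argmin}g$, such that*

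$$
h(\Phi^T(\gamma(s)))=s^p+O(s^{p+1})\tag{9}
$$

*for every $T$ and $\alpha_n$. In case (A), we can take $p=1$.*

*Proof.* Write $y=(a,b)$ along the kernel and range of $\nabla^2g(0)$. Near $0$, solve $\nabla_bg=0$ as $b=\beta(a)$, and put $q(a)=g(a,\beta(a))$. Then $q\ge0$, and $q$ vanishes at $0$ together with its first two derivatives.

The function $q$ does not vanish identically on any neighborhood of $0$. Otherwise, $g(a,\cdot)$ would be uniformly strongly convex near $0$ with minimum value $0$ at $\beta(a)$. This would give $\|\nabla_bg\|^2\ge2\mu g$ near $0$ for some $\mu>0$, contrary to the hypothesis.

It suffices to define $\gamma$ near $s=0$ and extend it with a cutoff.

*Case (A).* Near $0$, the manifold $M$ of minimizers lies in the graph of $\beta$, but it contains no neighborhood of $0$ in that graph. So $\dim M<\dim\ker\nabla^2g(0)$. Choose $v$ in this kernel and outside the tangent space $T_0M$. A chart for $M$ and a cutoff give a smooth $h$ that vanishes on all minimizers and has $Dh(0)v=1$. Put $\gamma(s)=sv$. Since $\Phi(0)=0$ and $D\Phi(0)v=v$, equation (9) holds with $p=1$.

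*Case (B).* Here $q$ is analytic, so it has a lowest nonzero homogeneous Taylor term. This term is nonnegative and has degree $p\ge3$. Choose $v$ with $q(sv)=s^p+O(s^{p+1})$, and put $\gamma(s)=(sv,\beta(sv))$ and $h=g$. Then

$$
\nabla g(\gamma(s))=(\nabla q(sv),0)=O(s^{p-1}).
$$

Since $\nabla g$ is locally Lipschitz, induction on $T$ gives $\Phi^T(\gamma(s))=\gamma(s)+O(s^{p-1})$. By Taylor's theorem, $g(\Phi^T(\gamma(s)))=q(sv)+O(s^{2p-2})$. As $2p-2\ge p+1$, this proves (9). ∎

*Proof of Theorem 8.* Let $n=p+2$ and $s_i=x_2+\dots+x_{i-1}$. Put $\xi_n=h(x_n+\gamma(s_n))$, and $\xi_i=x_i$ for $3\le i<n$. Define

$$
\begin{gathered}
f_1=x_2,\qquad f_2=\tfrac12(x_2-1)^2+x_1\xi_3,\\
f_i=\tfrac12x_i^2-\xi_{i+1}\quad(3\le i<n),\qquad f_n=g(x_n+\gamma(s_n)).
\end{gathered}
$$

Every exact response of the last level gives $\xi_n=0$. Item 2 follows by downward induction.

In the approximated problem, the value of $\xi_i$ after levels $i,\dots,n$ respond is a smooth function $\psi_i(s_i)$. We claim that

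$$
\psi_i(s)=c_is^{i-2}+O(s^{i-1})\quad\text{with }c_i\ge1\qquad(3\le i\le n).
$$

For $i=n$, this is (9). Assume it for $i+1$. Level $i$ starts at $0$ and iterates

$$
x\mapsto(1-\alpha_i)x+\alpha_i\psi_{i+1}'(s+x),
\qquad\text{where}\quad
\psi_{i+1}'(s)=(i-1)c_{i+1}s^{i-2}+O(s^{i-1}).
$$

By induction on $t$, its $t$th iterate has the form $b_ts^{i-2}+O(s^{i-1})$, with $b_0=0$.

If $i\ge4$, then $b_{t+1}=(1-\alpha_i)b_t+\alpha_i(i-1)c_{i+1}$. Hence

$$
c_i=\big(1-(1-\alpha_i)^{T_i}\big)(i-1)c_{i+1}\ge1 .
$$

If $i=3$, then $b_{t+1}=(1-\alpha_3+2\alpha_3c_4)b_t+2\alpha_3c_4$. Since $c_4\ge1$, induction gives $b_t\ge2\alpha_3t$. Moreover, $\alpha_3T_3\ge\frac12$. This is clear if $\alpha_3\ge1$, and otherwise it follows from $1-\alpha_3T_3\le(1-\alpha_3)^{T_3}\le\frac12$. Thus $c_3\ge1$, and the claim is proved.

Finally, $\tilde F_2(x_1,x_2)=\frac12(x_2-1)^2+x_1\psi_3(x_2)$. At $x_1=1/c_3\in S_1$, its derivative in $x_2$ vanishes at the initial point $x_2=0$. The second level therefore never moves, and $\tilde F_1(1/c_3)=0$. This proves item 3. ∎
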